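# Real Critical Points of Linear Convolutional Networks

Claude

*Autonomous unpublished manuscript*

*Abstract.* Kohn, Merkh, Montúfar, and Trager bounded the number of critical points of the square loss of a stride-one linear convolutional network (LCN) by a sum of Euclidean distance degrees. They also suggested that normalizing the data might simplify the landscape. We show how far these results can be improved. For every two-layer architecture, the bound is attained exactly: on an open set of data, all the complex critical points that it counts are real. For deep networks with a fixed filter size, scalar output, and end-to-end filter size $n+1$, the bound is $O(3^n)$, and we construct open sets of data with $\Omega(2.76^n)$ real critical points and $\Omega(2.32^n)$ local minima. Finally, if the filters have a common size of at least three, then *every* full-rank input covariance admits an open set of realizable targets with exponentially many non-global local minima. All counts refer to distinct functions, so symmetries of the parameterization do not contribute.

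*Key words.* Linear network, loss landscape, Euclidean distance degree, multiple root locus, Hankel matrix, real enumerative geometry.

*AMS subject classifications.* 68T07, 14P05, 14N10, 90C23.

## 1 Introduction

The loss of a neural network is usually convex in the function that the network computes, but not in its weights. When the network is polynomial in the weights, one can bound the number of critical points by counting the complex solutions of the critical equations. Such a bound may be far from the truth, since training only encounters real solutions.

We study this gap for *linear convolutional networks* (LCNs) with one-dimensional filters and stride one. Kohn, Merkh, Montúfar, and Trager [6] identified these networks with factorizations of polynomials. They related the critical points of the square loss to those of a distance function on polynomials with repeated roots, and derived an upper bound in terms of *Euclidean distance degrees* (ED degrees). Their examples leave room for two kinds of improvement. First, in their computation for quartics, only 17 of the 45 complex critical points are real [6, Section 7.3]. Second, the ED degrees drop when the data induce the Bombieri norm, which led them to propose non-standard normalizations as a way to obtain better landscapes [6, Section 6.2]. We prove lower bounds that limit both kinds of improvement.

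**Main results.** In Section 2 we recall the bound from [6] and show that it is at most $4\cdot 3^{n-1}$, where $n+1$ is the size of the end-to-end filter.

In Section 3 we show that the bound is attained for every two-layer architecture and every output dimension. This determines the maximal number of critical points for generic data. By duality, all complex critical points of low-rank Hankel approximation can be real, for all ranks at once.

In Section 4 we consider arbitrary depth. We construct a single loss for which every real root multiplicity pattern allowed by the architecture occurs at a local minimum. For a fixed filter size, this loss has $\Omega(2.32^n)$ local minima and $\Omega(2.76^n)$ critical points.

In Section 5 we fix an arbitrary inner product, for instance the Euclidean or the Bombieri one, and vary only the target. If the filters have a common size of at least three, we obtain at least $(3/2)^{\lfloor n/3\rfloor}-1$ non-global local minima.

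**Overview of previous works.** *Loss surface.* For fully-connected linear networks, all local minima of the square loss are global [1, 5]. An LCN with a non-global local minimum appears in [6, Example 5.10], and [6, Example 6.5] attains the ED degree bound for two filters of size two. Critical points for larger strides are studied in [7]. Shahverdi [13] identified the number of complex critical points of an LCN with the generic ED degree of a Segre variety. Diederen, Rauhut, and Terstiege [3] proved that gradient flow on an LCN converges to a critical point under a mild condition on the data. These works do not determine how many critical points can be real or locally optimal.

*Distance degrees and real solutions.* ED degrees were introduced in [4]. We use their computation for Hankel matrices by Ottaviani, Spaenlehauer, and Sturmfels [12], and the duality theory of multiple root loci by Lee and Sturmfels [10]; see [9] for recent related computations. The closest reality theorem that we know is due to Kozhasov [8]: for the Bombieri norm, all critical points on a Veronese variety can be real. For binary forms of degree $n$, this gives $n$ real critical points on the discriminant, whose generic ED degree is $3n-2$. Our use of successive small perturbations follows a standard strategy in real enumerative geometry [14].

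**Notation.** We write $V_n$ for the space of real polynomials in $x$ of degree at most $n$. The coefficient of $x^j$ in $w$ is $c_j(w)$, with $c_j=0$ for $j<0$. We regard elements of $V_n$ as binary forms, so a polynomial of degree $n-j$ has a root of multiplicity $j$ at infinity.

In perturbation arguments, $O(\eta^j)$ stands for $\eta^j$ times a function that is smooth in all variables, including at $\eta=0$. By the implicit function theorem, a nondegenerate critical point persists under small smooth perturbations, stays locally unique, and keeps the signature of its Hessian.

## 2 Critical points and multiple root loci

We identify a filter with the polynomial that has its entries as coefficients. Consider an LCN with $L\ge2$ layers, stride one, and filter sizes $\boldsymbol k=(k_1,\dots,k_L)$, where $k_l\geq 2$. Set
$$n_l=k_l-1,\qquad n=n_1+\dots+n_L,\qquad m=n-\max_l n_l .$$
We call $n$ the *degree* of the architecture. The network is parameterized by
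$$\mu\colon V_{n_1}\times\dots\times V_{n_L}\to V_n,\qquad \theta=(w_1,\dots,w_L)\mapsto w_1\cdots w_L .$$

If the output dimension is $d_L$, the input dimension is $d_0=n+d_L$. We view an input $\xi\in\mathbb R^{d_0}$ as the linear functional $\sum_{j=0}^{d_0-1}\xi_jc_j$. The end-to-end filter $w$ then produces the output $(\xi(x^iw))_{0\le i<d_L}$.

Throughout, a data set consists of a fixed number $N\ge d_0$ of input-output pairs. If the inputs span $\mathbb R^{d_0}$, the square loss is, up to a constant,
$$\ell(w)=\|w-u\|_\Sigma^2,\qquad\text{where}\quad \|w\|^2_\Sigma=\sum_{\text{inputs }\xi}\ \sum_{i=0}^{d_L-1}\xi(x^iw)^2 . \tag{1}$$
The inner product $\Sigma$ depends only on the inputs, and the *target* $u\in V_n$ is a surjective linear function of the outputs. For $d_L=1$, every inner product on $V_n$ arises in this way.

**Definition 2.1.** A non-zero $w\in V_n$ is a *critical function* if $w=\mu(\theta)$ for a critical point $\theta$ of $\ell\circ\mu$. It is *locally optimal* if $\theta$ can be chosen to be a local minimum.

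The *root pattern* of $w\neq0$ is the partition of $n$ formed by its root multiplicities. The *multiple root locus* $\Delta_\lambda$ is the Zariski closure of the set of forms with pattern $\lambda$, and it is smooth at these forms. We say that $\lambda$ is *compatible* with the architecture if a real-rooted form with pattern $\lambda$ equals $\mu(\theta)$ for some $\theta$ in which no filter has a repeated root.

For $L=2$, the compatible partitions are $(2^r,1^{n-2r})$ with $0\le r\le m$. If all filters have the same size, they are the partitions with all parts at most $L$. To see this, list equal roots consecutively and deal the roots cyclically to the layers.

**Theorem 2.2** ([6, Theorems 5.2–5.4 and their proofs]). *Fix $\Sigma$ and let $u$ be generic. A non-zero $w$ with pattern $\lambda$ is a critical function if and only if it is a critical point of $\ell|_{\Delta_\lambda}$ and equals $\mu(\theta)$ for some $\theta$ in which no filter has a repeated root.*

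We also need the following facts from [4, 11]. For fixed $\Sigma$ and generic $u$, the loss has finitely many complex critical points on the smooth locus of $\Delta_\lambda$, and they avoid any prescribed proper subvariety. Their number is at most the *generic ED degree* $\operatorname{gED}(\Delta_\lambda)$, with equality for generic $\Sigma$. This gives the bound of [6, Section 6.2]: for generic data,
$$\#\{\text{critical functions}\}\ \le \sum_{\lambda\text{ compatible}}\operatorname{gED}(\Delta_\lambda). \tag{2}$$

For $r\geq1$, the locus $\Delta_{(2^r,1^{n-2r})}$ is dual to the $r$-th secant variety of the rational normal curve [10, Proposition 3.1]. Dual varieties have the same generic ED degree [4, Theorem 5.2]. The formula for these secant varieties in [12, Section 4] therefore gives
$$E(n,r):=\operatorname{gED}(\Delta_{(2^r,1^{n-2r})})=\sum_{i=0}^r\binom{n+1-r}{i}\binom{n-r-i}{r-i}2^{r-i}=[z^r]\,\frac{(1+z)^{n+1-r}}{(1-2z)^{n+1-2r}},$$
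which also holds for $r=0$. Writing one factor $1+z$ as $(1-2z)+3z$, we obtain
$$E(n,r)=E(n-1,r)+3E(n-2,r-1)\qquad(0\le 2r\le n), \tag{3}$$
with the conventions $E(2r-1,r)=1$ and $E(\,\cdot\,,-1)=0$.

To compare our constructions with (2) at arbitrary depth, we use the following estimate.

**Proposition 2.3.** *The sum of $\operatorname{gED}(\Delta_\lambda)$ over all partitions $\lambda$ of $n$ is at most $4\cdot3^{n-1}$.*

*Proof.* Choose $\Sigma$ and $u$ generically. Then each complex critical point on $\Delta_\lambda$ has pattern exactly $\lambda$ and satisfies $c_0c_n\ne0$. Let $Z\subset(\mathbb C^*)^{n+1}$ be the critical set of
$$\Phi(c,t)=\ell\Big(c\prod_{i=1}^n(1-t_ix)\Big).$$
At a form with pattern $\lambda$, the partial derivatives of this parameterization span the tangent space of $\Delta_\lambda$. Hence $Z$ is finite, and the sum in question is the number of orbits of the symmetric group $S_n$ on $Z$.

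Consider a permutation with cycle lengths $\lambda_1,\dots,\lambda_r$. Its fixed points in $Z$ are the critical points in $(\mathbb C^*)^{r+1}$ of $\ell\big(c\prod_j(1-\tau_jx)^{\lambda_j}\big)$, because the $\tau_j$-derivative of this polynomial is $\lambda_j\partial_{t_i}\Phi$ for any $i$ in the $j$-th cycle. Its Newton polytope lies in the pyramid with apex $0$ and base $\{2\}\times\prod_j[0,2\lambda_j]$. We apply the Bernstein–Kouchnirenko theorem [2] to its derivatives $c\,\partial_c$ and $\tau_j\partial_{\tau_j}$. The number of fixed points is thus at most the normalized volume of the pyramid, which is $2\,r!\prod_j(2\lambda_j)$.

Let $o(\lambda)$ be the number of distinct orderings of the parts of $\lambda$. The proportion of permutations with cycle type $\lambda$ is $o(\lambda)/(r!\prod_j\lambda_j)$. By Burnside's lemma, the number of orbits is at most
$$\sum_\lambda 2^{r+1}o(\lambda)=\sum_{r=1}^n2^{r+1}\binom{n-1}{r-1}=4\cdot3^{n-1}.\qquad\square$$

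## 3 Two-layer networks

We show that (2) cannot be improved for any two-layer architecture. The proofs are given at the end of this section.

**Theorem 3.1.** *For every $n\ge1$ and every output dimension $d_L\geq1$, there is a non-empty open set of data with the following property. For each $0\le r\le n/2$, the square loss has exactly $E(n,r)$ complex critical points on the smooth locus of $\Delta_{(2^r,1^{n-2r})}$, and all of them are real forms with only real roots.*

**Corollary 3.2.** *For a two-layer LCN with stride one and any output dimension, the maximal number of critical functions for generic data is exactly*
$$\sum_{r=0}^{\min(k_1,k_2)-1}E(k_1+k_2-2,\,r).$$

**Example 3.3.** For $\boldsymbol k=(4,2)$, the bound $1+10=11$ from [6, Example 6.7] is attained. For $\boldsymbol k=(3,3)$ the maximum is $1+10+13=24$, and for $\boldsymbol k=(4,4)$ it is $1+16+64+40=121$. By (3), the maximum for $|k_1-k_2|\le1$ is the coefficient of $z^n$ in $1/((1-z^2)(1-z-3z^2))$. It grows like $((1+\sqrt{13})/2)^n$.

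The theorem has a consequence for structured low-rank approximation. Let $\mathcal X_{n,r}\subset\mathbb C^{n+1}$ be the closure of the set of vectors $\sum_{i=1}^r\nu_i(1,t_i,\dots,t_i^n)$. This is the cone over the secant variety from Section 2, that is, the variety of Hankel matrices of rank at most $r$.

**Corollary 3.4.** *For a non-empty open set of inner products and targets on $\mathbb R^{n+1}$, and for all $1\le r\le n/2$ simultaneously, the squared distance has $E(n,r)$ complex critical points on the smooth locus of $\mathcal X_{n,r}$, and all of them are real.*

To prove Theorem 3.1, we realize the recursion (3) over the reals, adding one input for each degree. The new input creates a steep single well for a simple root near infinity, and a shallow double well for a double root near infinity. The three critical points of the double well account for the factor $3$ in (3).

Let $H_{n,r}\subset V_n$ be the manifold of non-zero forms with $r$ double roots and $n-2r$ simple roots, all in $\mathbb R\cup\{\infty\}$. It is open in the real smooth locus of $\Delta_{(2^r,1^{n-2r})}$.

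**Definition 3.5.** A quadratic function $F$ is *full on $V_n$* if it is strictly convex on $V_n$ and, for each $0\le r\le n/2$, its restriction to $H_{n,r}$ has at least $E(n,r)$ nondegenerate critical points with $c_n\neq0$. A linear functional $\varphi$ on $V_n$ is *positive* if $\varphi(g^2)>0$ for all non-zero $g\in V_{\lfloor n/2\rfloor}$.

Both conditions are open. For $j\ge0$ and $\eta>0$, define
$$Q_{j,\eta}=\eta^{-7}\sum_{i=0}^{d_L-1}\big(c_{j+i}-\eta^4c_{j+i-2}\big)^2 .$$
This is the quadratic form that the input $\eta^{-7/2}(c_{j+d_L-1}-\eta^4c_{j+d_L-3})$ contributes to (1).

**Proposition 3.6.** *For every $n\ge0$, there are $\eta_0,\dots,\eta_n>0$ and a positive functional $\varphi$ on $V_n$ such that $\sum_{j=0}^nQ_{j,\eta_j}-2\varphi$ is full on $V_n$ and, if $n\ge1$, also on $V_{n-1}$.*

*Proof.* For $n=0$, take $\eta_0=1$ and $\varphi=c_0$. Let $n\ge1$, and let $\eta_0,\dots,\eta_{n-1}$ and $\varphi$ be given by induction.

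We first extend $\varphi$ to a positive functional on $V_n$. For odd $n$, any extension is positive. For even $n$, it suffices to choose $\varphi(x^n)$ large, since this is the last diagonal entry of the matrix $(\varphi(x^{i+j}))_{0\le i,j\le n/2}$. On $V_n$, set $Q=\sum_{j<n}Q_{j,\eta_j}$ and $F=Q-2\varphi$, and consider
$$F_\eta=F+Q_{n,\eta}=F+\eta P+\eta^{-7}(c_n-\eta^4c_{n-2})^2 .$$
Here $P$ equals $0$, $c_{n-1}^2$, or $c_{n-1}^2+c_n^2$ when $d_L=1$, $d_L=2$, or $d_L\ge3$, respectively.

On $V_{n-1}$ we have $F_\eta=F+O(\eta)$, so $F_\eta$ is full on $V_{n-1}$ for small $\eta$. The form $Q$ is positive semidefinite. It is definite on $V_{n-1}$, and hence on the nearby hyperplane $c_n=\eta^4c_{n-2}$. Thus $F_\eta$ is strictly convex on $V_n$. We now fix $r$ and construct three families of nondegenerate critical points of $F_\eta$ on $H_{n,r}$.

*(i) A simple root near infinity.* Suppose that $2r\le n-1$. Let $v_0$ be one of the $E(n-1,r)$ critical points of $F$ on $H_{n-1,r}$ given by induction. Since $c_{n-1}(v_0)\ne0$, infinity is not a root of $v_0\in V_{n-1}$. Therefore
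$$w=(1-tx)v,\qquad v\in H_{n-1,r},$$
is a local parameterization of $H_{n,r}$ near $(v,t)=(v_0,0)$. The function
$$z:=c_n(w)-\eta^4c_{n-2}(w)=-t\,c_{n-1}(v)+O(\eta^4)$$
can replace $t$ as a coordinate, and this change is smooth in $\eta$. Then $F_\eta=G(v,z,\eta)+\eta^{-7}z^2$, where $G$ is smooth and $G(v,0,0)=F(v)$. For $\eta>0$, the critical equations are equivalent to
$$\partial_vG=0,\qquad 2z+\eta^7\partial_zG=0 .$$
At $\eta=0$, this system has the solution $(v_0,0)$, where its Jacobian is block triangular and invertible. The solution persists for small $\eta>0$. It is a nondegenerate critical point, because the Jacobian is the Hessian of $F_\eta$ with one row rescaled.

*(ii) A double root near infinity.* Suppose that $r\ge1$. Let $v_0$ be one of the $E(n-2,r-1)$ critical points of $F$ on $H_{n-2,r-1}$ given by induction. Write $a(v)=c_{n-2}(v)$, so that $a(v_0)\ne0$. We use the local parameterization
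$$w=(1-\eta^2s\,x)^2\,v,\qquad v\in H_{n-2,r-1},\quad |s|<2.$$
It gives $c_n(w)=\eta^4s^2a(v)$, $\ c_{n-1}(w)=O(\eta^2)$, and $c_{n-2}(w)=a(v)+O(\eta^2)$. Hence
$$F_\eta(w)=F(v)+\eta\,a(v)^2(s^2-1)^2+O(\eta^2).$$
The equations $\partial_vF_\eta=0$ and $\eta^{-1}\partial_sF_\eta=0$ extend smoothly to $\eta=0$, where they read
$$\partial_vF(v)=0,\qquad 4a(v)^2s(s^2-1)=0 .$$
The Jacobian is invertible at the three solutions $(v_0,s)$ with $s\in\{-1,0,1\}$. As before, each yields a nondegenerate critical point for small $\eta>0$.

*(iii) A small multiple of a square.* Suppose that $n=2r$. Since $\varphi$ is positive, the function $g\mapsto\varphi(g^2)$ on monic polynomials of degree $r$ has a nondegenerate minimum $g_0$. It satisfies $\varphi(g_0h)=0$ for all $h\in V_{r-1}$.

The roots of $g_0$ are real and simple, by the classical argument for orthogonal polynomials. Otherwise $g_0=((x-y_1)^2+y_2^2)h$ with $y_1,y_2\in\mathbb R$ and $\deg h=r-2$, and then $\varphi(g_0h)=\varphi((x-y_1)^2h^2)+y_2^2\varphi(h^2)>0$.

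We can thus parameterize an open subset of $H_{n,r}$ by $w=\eta^7b\,g^2$, with $b\ne0$ and $g$ monic and near $g_0$. In these coordinates,
$$\eta^{-7}F_\eta(w)=b^2-2b\,\varphi(g^2)+O(\eta).$$
The limit function is critical at $(b_0,g_0)$, where $b_0=\varphi(g_0^2)>0$. Its Hessian there is block diagonal, with a positive block for $b$ and a negative definite block for $g$. This yields one more nondegenerate critical point.

As $\eta\to0$, the points in (i) tend to distinct polynomials of degree $n-1$. Those in (ii) tend to polynomials of degree $n-2$ and are distinguished by $(v_0,s)$. The point in (iii) tends to zero. So all these points are distinct for small $\eta$, and by (3) their number is $E(n,r)$. We fix $\eta_n=\eta$ small enough for all $r$.

It remains to ensure that $c_n\ne0$ at these points. Replace $\varphi$ by $\varphi+\psi$ for a small $\psi\in V_n^*$. Each critical point $w(\psi)\in H_{n,r}$ depends submersively on $\psi$, since the Hessian is invertible and the restriction $V_n^*\to T_w^*H_{n,r}$ is surjective. The set $\{c_n=0\}$ is closed and nowhere dense in $H_{n,r}$. Hence arbitrarily small $\psi$ move all our finitely many points off this set. Positivity, and fullness on $V_{n-1}$, are preserved. $\square$

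*Proof of Theorem 3.1.* Take $\eta_0,\dots,\eta_n$ and $\varphi$ from Proposition 3.6. Use the $n+1$ inputs that produce the forms $Q_{j,\eta_j}$, and let the other inputs be zero. Define $u$ by $\langle u,\cdot\rangle_\Sigma=\varphi$, and take the outputs of the filter $u$ as the training outputs. The resulting loss is full on $V_n$, and so is the loss of every nearby data set.

For generic data in this neighborhood, there are at most $E(n,r)$ complex critical points on $\Delta_{(2^r,1^{n-2r})}$. We have found $E(n,r)$ of them in $H_{n,r}$, so there are no others. $\square$

*Proof of Corollary 3.2.* The upper bound is (2). For $r\le m$, each form in $H_{n,r}$ splits into two real filters without repeated roots. By Theorem 2.2, the corresponding points from Theorem 3.1 are critical functions. $\square$

*Proof of Corollary 3.4.* Apply Theorem 3.1 with $d_L=1$. For generic $u$, the map $w\mapsto u-w$ is a bijection from the critical points on $\Delta_{(2^r,1^{n-2r})}$ to those on its dual variety with respect to $\Sigma$ [4, Theorem 5.2]. The real linear map $v\mapsto(\langle v,x^j\rangle_\Sigma)_{j=0}^n$ identifies this dual with $\mathcal X_{n,r}$, equipped with the inner product $\Sigma^{-1}$. $\square$

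## 4 Deep networks

We now allow arbitrary depth and also count local minima. Recall that $o(\lambda)$ is the number of distinct orderings of the parts of $\lambda$. Let $\alpha\approx2.3247$ and $\beta\approx2.7693$ be the solutions larger than one of $(\alpha-1)^3=\alpha$ and $(\beta-1)^3=2\beta$.

**Theorem 4.1.** *Let $d_L=1$. For every $n$, there is a non-empty open set of data whose target has $n$ simple real roots, such that the following hold for all architectures of degree $n$.*

*(a) Each compatible partition $\lambda$ is the root pattern of at least $o(\lambda)\prod_i\max(1,\lambda_i-1)$ locally optimal functions.*

*(b) If all filters have the same fixed size and $L\to\infty$, then there are $\Omega(\alpha^n)$ locally optimal functions and $\Omega(\beta^n)$ critical functions.*

Every architecture of degree $n$ can represent a real-rooted target. Hence the target is the only globally optimal function in the theorem. Part (a) also shows that, for real roots, the compatibility condition cannot be strengthened by passing from critical points to local minima.

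**Example 4.2.** For $\boldsymbol k=(2,\dots,2)$, the proof gives the lower bounds below. The last row is computed from [10, Table 1].

| $n=L$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| locally optimal functions | 2 | 5 | 12 | 28 | 65 | 151 |
| critical functions | 3 | 9 | 25 | 69 | 191 | 529 |
| upper bound (2) | 5 | 15 | 46 | 140 | 424 | 1280 |

For $L=4$, the experiments in [6, Table 2] found at most four distinct solutions per target.

Our construction lets the roots gather in clusters near the integers. The next lemma describes a single cluster of $\rho$ roots. Set $a_1=b_1=1$, and set $a_\rho=\rho-1$ and $b_\rho=2\rho-2$ for $\rho\ge2$.

**Lemma 4.3.** *There is a linear functional $\Lambda$ on polynomials in $z$ of degree at most $n$, with $\Lambda(1)=1$, such that the following holds for $1\le\rho\le n$. Let*
$$A(s)=\Lambda\Big(\prod_{j=1}^\rho(z-s_j)\Big),\qquad e(s)=s_1+\dots+s_\rho\qquad(s\in\mathbb R^\rho).$$
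*Then $e$ has at least $b_\rho$ nondegenerate critical points on $\{A=0,\ dA\ne0\}$, no two of which differ by a permutation. Among them are $a_\rho$ local maxima with $s_1=\dots=s_\rho$.*

*Proof.* For small $\gamma>0$, let $\Lambda(z^j)=(-1)^j\gamma^{j^2}$, and put
$$A_\rho(t)=\Lambda((z-t)^\rho)=(-1)^\rho\sum_{i=0}^\rho\binom\rho i\gamma^{i^2}t^{\rho-i}.$$
Note that $A_\rho'=-\rho A_{\rho-1}$. After the substitution $t=\gamma^{2j-1}\tau$, the terms of lowest order in $\gamma$ are those with $i=j-1$ and $i=j$. By the implicit function theorem, $A_\rho$ has the simple real roots
$$t_j=-\frac{\rho-j+1}{j}\,\gamma^{2j-1}(1+O(\gamma)),\qquad j=1,\dots,\rho .$$

For $\rho=1$, the set $\{A=0\}$ is one point and the claim is trivial. For $\rho\ge2$, we have
$$-(\rho-1)\frac{A_{\rho-2}(t_j)}{A_{\rho-1}(t_j)}=\frac{A_\rho''(t_j)}{A_\rho'(t_j)}=\sum_{i\ne j}\frac2{t_j-t_i}.$$
If $j<\rho$, the sum is asymptotic to $2(\rho-j)/t_j$ and hence negative. If $j=\rho$, all its terms are positive. We fix $\gamma$ so small that these statements hold for all $\rho\leq n$. In particular, $A_\rho$ has no common root with $A_{\rho-1}$ or with $A_{\rho-2}$.

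Suppose that $A(s)=0$ and $dA(s)=-C\,de$ with $C\neq0$. Then $s$ is a critical point of $e$ on $\{A=0\}$. The Hessian there is the restriction of $C^{-1}\operatorname{Hess}A$ to the tangent space $\{y:\sum_j y_j=0\}$.

This applies to $s=(t_j,\dots,t_j)$ with $C=A_{\rho-1}(t_j)$. All mixed second derivatives of $A$ equal $A_{\rho-2}(t_j)$, and the pure ones vanish. The Hessian of $e$ is therefore $-\frac{A_{\rho-2}(t_j)}{A_{\rho-1}(t_j)}\sum_i y_i^2$. We obtain $\rho$ nondegenerate critical points, and those with $j<\rho$ are local maxima.

Finally, let $\rho\ge3$ and let $t$ be one of the $\rho-2$ roots of $A_{\rho-2}$. Put
$$s=(t,\dots,t,t'),\qquad t'=t+A_\rho(t)/A_{\rho-1}(t)\ne t .$$
Writing $z-t'=(z-t)+(t-t')$, we find that $A(s)=0$ and that all first derivatives of $A$ equal $-A_{\rho-1}(t)\ne0$. The mixed derivatives involving $s_\rho$ equal $A_{\rho-2}(t)=0$. The other mixed derivatives equal $(t-t')A_{\rho-3}(t)\neq0$. In the coordinates $y_1,\dots,y_{\rho-1}$ on the tangent space, the Hessian is thus a non-zero multiple of $\sum_{i\ne j}y_iy_j$, which is nondegenerate. This gives the remaining $\rho-2$ points. $\square$

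*Proof of Theorem 4.1.* For $\delta,\varepsilon>0$, define
$$\xi_i(w)=\Lambda\big(w(i+\delta z)\big)\quad(1\le i\le n),\qquad \ell(w)=(c_n(w)-1)^2+\sum_{i=1}^n\varepsilon^{2i}\xi_i(w)^2 .$$
At $\delta=0$, the functional $\xi_i$ is evaluation at $i$. So $c_n,\xi_1,\dots,\xi_n$ form a basis of $V_n^*$ for small $\delta$, and $\ell$ has the form (1). We choose $\delta$ first and $\varepsilon$ afterwards.

*Choice of $\delta$.* Fix a composition $n=\rho_1+\dots+\rho_r$ into positive parts. For each $i$, fix one of the $b_{\rho_i}$ points $s_i^*\in\mathbb R^{\rho_i}$ from Lemma 4.3. Write
$$w(c,s)=c\prod_{i=1}^r\prod_{j=1}^{\rho_i}(x-i-\delta s_{ij}).$$
For $i\le r$, we have
$$\delta^{-\rho_i}\xi_i(w(1,s))=C_i\,A(s_i)+O(\delta),\qquad C_i=\prod_{j\leq r,\ j\ne i}(i-j)^{\rho_j}\neq0 .$$
Near $s^*$, the equations $c=1$ and $\xi_1=\dots=\xi_r=0$ therefore cut out a manifold $M_\delta$ transversally. It is a smooth deformation of $M_0=\prod_i\{A(s_i)=0\}$. If $r=n$, it is a single point at which $\ell$ vanishes. This shows that the target has $n$ simple real roots.

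If $r<n$, set $C=\prod_{i\le r}(r+1-i)^{\rho_i}$. Expanding in $\delta$ gives
$$\frac{\xi_{r+1}(w(1,s))^2-C^2}{\delta}=\text{const}-2C^2\sum_{i=1}^r\frac{e(s_i)}{r+1-i}+O(\delta).$$
At $\delta=0$, the point $s^*$ is a nondegenerate critical point of this function on $M_0$. It is a local minimum if each $s_i^*$ is one of the local maxima in Lemma 4.3. For small $\delta$, the function $\xi_{r+1}^2$ thus has a nondegenerate critical point of the same type on $M_\delta$, close to $s^*$. We fix a $\delta$ that works for all of the finitely many choices.

*Choice of $\varepsilon$.* Near such a point, complete $c-1,\xi_1,\dots,\xi_r$ to local coordinates on $(c,s)$-space by further coordinates $v$. Substitute $c-1=\varepsilon^{r+1}\zeta_0$ and $\xi_i=\varepsilon^{r+1-i}\zeta_i$ for $1\le i\le r$. Then
$$\varepsilon^{-2r-2}\,\ell=\zeta_0^2+\dots+\zeta_r^2+\xi_{r+1}^2\big|_{M_\delta}(v)+O(\varepsilon).$$
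For small $\varepsilon$, we obtain a nondegenerate critical point of $(c,s)\mapsto\ell(w(c,s))$. It is a local minimum whenever the point on $M_\delta$ is one.

A permutation within the clusters that fixes $s^*$ preserves $\ell$, the $\xi_i$, and the $\zeta_i$. By local uniqueness in both steps, it also fixes the perturbed point. So the root pattern is the one prescribed by $s^*$. Different choices give different polynomials: the composition records the number of roots near each integer, and the rescaled clusters are close to the $s_i^*$. By nondegeneracy and the same symmetry argument, all these conclusions persist on an open set of data.

*Passing to the network.* Let $w$ be one of these polynomials, and suppose that its pattern is compatible. Choose $\theta\in\mu^{-1}(w)$ such that each filter has only simple roots. These roots stay real and vary smoothly when $\theta$ is perturbed. Near $\theta$, the map $\mu$ thus factors smoothly through $(c,s)$. Hence $\theta$ is a critical point of $\ell\circ\mu$, and it is a local minimum if $(c,s)$ is one. Each ordering of $\lambda$ contributes $\prod_ia_{\lambda_i}$ local minima with pattern $\lambda$, which proves (a).

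For (b), the sums of $\prod_ia_{\rho_i}$ and of $\prod_ib_{\rho_i}$ over all compositions of $n$ are the coefficients of $z^n$ in
$$\Big(1-z-\frac{z^2}{(1-z)^2}\Big)^{-1}\qquad\text{and}\qquad\Big(1-z-\frac{2z^2}{(1-z)^2}\Big)^{-1}.$$
Since all $a_\rho$ and $b_\rho$ are positive, each function has a unique pole of smallest modulus, and this pole is simple. The poles are $1/\alpha$ and $1/\beta$, so the sums are $\Theta(\alpha^n)$ and $\Theta(\beta^n)$.

Compositions with all parts at most $L$ give compatible patterns. By marking the size and position of a larger part, we see that the other compositions contribute $O(n^3\alpha^{n-L})$ and $O(n^3\beta^{n-L})$, respectively. This is negligible, because $L$ is proportional to $n$. $\square$

## 5 Normalizations of the data

The preceding constructions use inputs with widely separated scales. One might hope that whitening, the Bombieri norm, or some other normalization prevents an exponential number of local minima. We show that it does not. Set
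$$q=\min\Big(\lfloor n/3\rfloor,\ \sum_l\lfloor n_l/2\rfloor\Big).$$

**Theorem 5.1.** *For every architecture and every inner product $\Sigma$ on $V_n$, there is a non-empty open set of targets, all representable by the network, for which at least*
$$\sum_{r=1}^{\min(m,q)}\binom qr2^{-r}$$
*functions are locally but not globally optimal.*

**Example 5.2.** Suppose that all filters have the same size, which is at least three. Then $q=\lfloor n/3\rfloor\le m$, and the bound is $(3/2)^{\lfloor n/3\rfloor}-1$. Together with Proposition 2.3, this shows that the maximal number of locally optimal functions for generic targets is $2^{\Theta(n)}$, uniformly in $\Sigma$. If the filter size is odd, the function space is all of $V_n$ [6, Theorem 4.1], so these non-global minima are caused entirely by the parameterization.

**Example 5.3.** For two layers with $m$ fixed and $n\to\infty$, the bound in Theorem 5.1 and the maximum in Corollary 3.2 both have order $n^m$. In this regime, a normalization can improve the worst case by at most a constant factor.

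To prove the theorem, we first show that the factors we need fit into the filters.

**Lemma 5.4.** *Let $q\ge1$ and $0\le r\le\min(m,q)$. One can distribute $q-r$ quadratic factors, $r$ pairs of linear factors, and $n-2q$ further linear factors among filters of degrees $n_1,\dots,n_L$ so that the two members of each pair lie in different filters.*

*Proof.* Insert the quadratic factors one at a time, always into a filter with the largest remaining capacity. This is possible because $q\le\sum_l\lfloor n_l/2\rfloor$. Let $f_l$ be the remaining capacities, indexed so that $f_1$ is the largest. Their sum is $f=n-2q+2r\ge2r+1$.

We claim that $f-f_1\ge r$. If no filter other than the first received a quadratic factor, then $f-f_1=n-n_1\ge m$. Otherwise, some filter $l\ne1$ received one, and the insertion rule gives $f_l+2\ge f_1$. Then $2(f-f_1)\ge f-2\ge2r-1$, which proves the claim.

It follows that $\sum_l\min(f_l,r)\ge2r$. Choose $2r$ free slots, at most $r$ in each filter, and list them filter by filter. Put the $i$-th pair into slots $i$ and $i+r$, and fill the other slots arbitrarily. $\square$

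*Proof of Theorem 5.1.* We may assume that $q\geq1$. Set $x_j=3j$ for $1\le j\le q$, and define $\kappa_j\in V_n$ by $\langle\kappa_j,w\rangle_\Sigma=w(x_j)$. The $\kappa_j$ are linearly independent. For $S\subseteq\{1,\dots,q\}$, let $K_S$ be the Gram matrix of $(\kappa_j)_{j\in S}$. For a generic $h\in V_n$, none of the vectors
$$\nu^S=K_S^{-1}\,(h(x_j))_{j\in S}$$
has a zero entry. We fix such an $h$.

*Choice of signs.* For a uniformly random $\sigma\in\{\pm1\}^q$, the condition
$$\sigma_j\nu_j^S>0\quad\text{for all }j\in S \tag{4}$$
holds with probability $2^{-|S|}$. We can therefore fix $\sigma$ so that the number of sets $S$ satisfying (4) and $1\le|S|\le\min(m,q)$ is at least the sum in the theorem.

There is a monic polynomial $p$ of degree $n$ with double roots $x_1,\dots,x_q$, with $n-2q$ simple real roots, and with $\operatorname{sign}p''(x_j)=\sigma_j$ for all $j$. Indeed, place $n-3q$ simple roots on the negative axis, and place one at $x_j-1$ or $x_j+1$ for each $j$. Switching between these two positions changes the sign of $p''(x_j)$ and none of the other signs.

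For $w$ near $p$, let $D_j(w)$ be the value of $w$ at the unique zero of $w'$ near $x_j$. This function is smooth, and its $\Sigma$-gradient at $p$ is $\kappa_j$. The two roots of $w$ near $x_j$ are real exactly when $\sigma_jD_j(w)\le0$, and they coincide exactly when $D_j(w)=0$.

*Constrained minima.* Fix one of the chosen sets $S$, and consider the equations
$$u-w=\sum_{j\in S}\nu_j\nabla D_j(w),\qquad D_j(w)=0\quad(j\in S).$$
They hold at $u=w=p$ and $\nu=0$. Their Jacobian with respect to $(w,\nu)$ is invertible there, because $K_S$ is invertible. So they have a solution $(w_S,\nu)$ that depends smoothly on $u$ near $p$. For $u=p+\varepsilon h$, differentiation gives
$$\nu=\varepsilon\nu^S+O(\varepsilon^2),\qquad u-w_S=\varepsilon\sum_{j\in S}\nu_j^S\kappa_j+O(\varepsilon^2).$$
For small $\varepsilon>0$, the polynomials $w_S$ are thus distinct from each other and from $u$, and $\sigma_j\nu_j>0$ for $j\in S$.

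The function $R(w)=\ell(w)+2\sum_{j\in S}\nu_jD_j(w)$ is critical at $w_S$. Its Hessian there is $2\Sigma+O(\varepsilon)$, which is positive definite. If $w\ne w_S$ is close to $w_S$ and $\sigma_jD_j(w)\le0$ for all $j\in S$, then
$$\ell(w)\ge R(w)>R(w_S)=\ell(w_S). \tag{5}$$

*Passing to the network.* The polynomial $w_S$ has a real double root near $x_j$ for each $j\in S$, a real quadratic factor with roots near $x_j$ for each $j\notin S$, and $n-2q$ further real roots. By Lemma 5.4, we can write $w_S=\mu(\theta)$ so that, for each $j\in S$, the two copies of the double root lie in different filters.

Each copy is a simple root of its filter, so it stays real when $\theta$ is perturbed. Hence $\sigma_jD_j(\mu(\theta'))\le0$ for all $j\in S$ and all $\theta'$ near $\theta$. By (5), $\theta$ is a local minimum.

Lemma 5.4 with $r=0$ shows that $u$ is representable, so this minimum is not global. Finally, the distinctness of the $w_S$ and $u$, the signs of the multipliers, and the definiteness of the Hessians all persist for targets near $p+\varepsilon h$. $\square$

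## 6 Conclusion

We showed that the ED degree bound for stride-one LCNs is exact for two layers. For deep networks with a fixed filter size and scalar output, the exponential growth rate of the maximal number of critical functions lies between $2.76$ and $3$, and that of locally optimal functions lies between $2.32$ and $3$. For a common filter size of at least three, the worst-case number of local minima remains exponential under every normalization of the inputs.

We do not know whether (2) is attained in general for three or more layers, and Theorem 5.1 gives no information when all filters have size two. Our results concern the worst case: the open sets that we construct may be small, and so may the loss at the non-global minima. They therefore leave room for a benefit of the Bombieri norm on random targets, as observed for small architectures in [6].

## References

[1] P. Baldi and K. Hornik, *Neural networks and principal component analysis: Learning from examples without local minima*, Neural Networks 2 (1989), 53–58.

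[2] D. N. Bernstein, *The number of roots of a system of equations*, Funct. Anal. Appl. 9 (1975), 183–185.

[3] J.-M. Diederen, H. Rauhut, and U. Terstiege, *Convergence of gradient flow for learning convolutional neural networks*, arXiv:2601.08547.

[4] J. Draisma, E. Horobeţ, G. Ottaviani, B. Sturmfels, and R. R. Thomas, *The Euclidean distance degree of an algebraic variety*, Found. Comput. Math. 16 (2016), 99–149.

[5] K. Kawaguchi, *Deep learning without poor local minima*, Advances in Neural Information Processing Systems 29 (2016), 586–594.

[6] K. Kohn, T. Merkh, G. Montúfar, and M. Trager, *Geometry of linear convolutional networks*, SIAM J. Appl. Algebra Geom. 6 (2022), arXiv:2108.01538.

[7] K. Kohn, G. Montúfar, V. Shahverdi, and M. Trager, *Function space and critical points of linear convolutional networks*, SIAM J. Appl. Algebra Geom. 8 (2024), arXiv:2304.05752.

[8] K. Kozhasov, *On fully real eigenconfigurations of tensors*, SIAM J. Appl. Algebra Geom. 2 (2018), 339–347.

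[9] K. Kozhasov, B. Mourrain, and A. Parusiński, *On the distance to discriminants and osculating varieties*, arXiv:2610.06538.

[10] H. Lee and B. Sturmfels, *Duality of multiple root loci*, J. Algebra 446 (2016), 499–526.

[11] L. G. Maxim, J. I. Rodriguez, and B. Wang, *Defect of Euclidean distance degree*, Adv. Appl. Math. 121 (2020), 102101.

[12] G. Ottaviani, P.-J. Spaenlehauer, and B. Sturmfels, *Exact solutions in structured low-rank approximation*, SIAM J. Matrix Anal. Appl. 35 (2014), arXiv:1311.2376.

[13] V. Shahverdi, *Algebraic complexity and neurovariety of linear convolutional networks*, arXiv:2401.16613.

[14] F. Sottile, *Real Solutions to Equations from Geometry*, University Lecture Series 57, American Mathematical Society, 2011.
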